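\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\tsr}{\widetilde{\mathrm{sr}}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Faster Low-rank Approximation using\\ Sampled Coarse Matrices and Fractional Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
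We show that a $(1+\epsilon)$-optimal rank-$k$ approximation of $X\in\R^{d\times n}$ can be found in time
\[
\tO\left(pN+(pN)^{4/5}\,r^{\omega/5}\,G^{-2/5}\right),\qquad N=\nnz(X)+dp+r^2,
\]
with polylogarithmic dependence on $1/\epsilon$. Here $p\ge k$ is the oversampling parameter, $G$ is the relative gap between $\sigma_k$ and $\sigma_{p+1}$, $r$ is a stable rank measured at the scale of $\sigma_k$, and $\omega$ is the matrix multiplication exponent. When $r$ is at most a small power of $N$, the exponent $\omega$ can be brought arbitrarily close to $2$. Earlier variance-reduced methods have the exponents $3/4$ and $1/2$ in place of $4/5$ and $2/5$, and carry a factor $d^{1/4}$. A second solver uses no fast matrix multiplication and depends on an average of the gaps. If the spectrum has a square-root edge, it gives the runtime $\tO(p(N+r^2/\sqrt G))$.
\end{abstract}

\section{Introduction}
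Let $X\in\R^{d\times n}$ have the SVD $X=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, and let $X_k$ be the sum of the first $k$ terms. The \emph{low-rank approximation} problem asks for a rank-$k$ orthogonal projection $\hPi$ such that the norm of $X-\hPi X$ is within a factor $1+\epsilon$ of the norm of $X-X_k$. This paper concerns the high-precision regime, where the runtime may grow only polylogarithmically with $1/\epsilon$. Runtimes in this regime are governed by the relative gaps
\[
G_{i,j}=(\sigma_i-\sigma_j)/\sigma_i .
\]
Power iteration multiplies $X$ by $\tO(1/G_{k,k+1})$ blocks of $k$ vectors. Three ideas are known to reduce this cost.
\begin{enumerate}
\item \textbf{Oversampling:} With blocks of $p\ge k$ vectors, the relevant gap becomes $G_{k,p+1}$ \cite{HMT,MM}.
\item \textbf{Acceleration:} Krylov methods replace the inverse gap by its square root \cite{MM,AL}.
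\item \textbf{Shift-and-invert with column sampling:} For $k=1$ the problem reduces to a few linear systems in $\mu I-XX^\top$. A variance-reduced method solves them at a cost controlled by the stable rank $\sr(X)=\|X\|_F^2/\sigma_1^2$ \cite{Garber}.
\end{enumerate}
Gonen and Shalev-Shwartz \cite{GS} combined all three. With $G=G_{k,p+1}$ and $\tsr(X)=\max_{0\le i<k}\sr(X-X_i)$, their main theorem gives the runtime
\begin{equation}\label{eq:GS}
\tO\left(\left(\nnz(X)+\nnz(X)^{3/4}\,(d\,\tsr(X))^{1/4}\,G^{-1/2}\right)\mathrm{poly}(p)\right).
\end{equation}
The exponents in (\ref{eq:GS}) come from a trade-off. A system with relative regularization $\gamma\ge G$ is solved by sampling at cost $d\,\tsr(X)/\gamma^2$, and about $\sqrt{\gamma/G}$ such systems are needed. We improve this trade-off in three steps.

The first step is to pay for the sampling once, instead of $\sqrt{\gamma/G}$ times. The ill-conditioned part of the system is described by a \emph{coarse matrix} whose order is about the stable rank. Computing it directly takes one pass over $X$ per column. We estimate it from many small submatrices of $X$. The estimator is arranged so that the leading sampling errors cancel, and so that its work consists of dense matrix products even when $X$ is sparse.

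The second step is a stochastic solver whose cost reflects the whole spectrum. It uses momentum of fractional order, just below two. Sampling noise in a direction at distance $g$ from the top of the spectrum is then amplified by only about $g^{-3/2}$, while the iteration still converges at the accelerated rate.

The third step is a reduction from rank-$k$ approximation to polylogarithmically many positive definite systems, each with $\tO(p)$ right-hand sides. It needs no partition of the spectrum, and it lets all the right-hand sides share one preconditioner.

\subsection{Our Results}
For $k\le p<d$ and $\gamma\in(0,1]$, define
\[
r=p+\sum_{i>p}\frac{\sigma_i^2}{\sigma_k^2},\qquad
\tau(\gamma)=\frac{p}{\gamma^{3/2}}+\sum_{i>p}\frac{\sigma_i^2/\sigma_k^2}{(\gamma+G_{k,i})^{3/2}},\qquad
N=\nnz(X)+dp+r^2 .
\]
Note that $r\le\min\{d,\,p+\tsr(X)\}$ and $r/3\le\tau(\gamma)\le r\gamma^{-3/2}$.

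\begin{theorem}\label{thm:main}
There is an algorithm with the following guarantee. Its input is $X\in\R^{d\times n}$, integers $1\le k\le p<d$ with $\sigma_k>0$, a number $0<G\le G_{k,p+1}$, and $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, it returns a rank-$k$ orthogonal projection $\hPi$, given by an orthonormal basis, such that
\[
\|X-\hPi X\|_\star\le(1+\epsilon)\|X-X_k\|_\star
\]
for every unitarily invariant norm $\|\cdot\|_\star$. It can be implemented in each of the following runtimes:
\begin{enumerate}
\item[(a)] $\tO\left(pN+(pN)^{4/5}\,r^{\omega/5}\,G^{-2/5}\right)$;
\item[(b)] $\tO\left(pN+(pN)^{4/5}\,r^{(2+\eta)/5}\,G^{-2/5}+r^{3+1/\eta}\right)$, for any fixed $\eta\in(0,1/2]$;
\item[(c)] $\tO\left(p\,G^{-1/2}\min_{G\le\gamma\le1}\left\{N\sqrt\gamma+r\,\tau(\gamma)\right\}\right)$, without fast matrix multiplication.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
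For every $X$, the runtime (c) is
\begin{equation}\label{eq:worst}
\tO\left(p\left(N+N^{3/4}\,r^{1/2}\,G^{-1/2}\right)\right).
\end{equation}
Suppose further that $G=G_{k,p+1}\le1/2$ and that the spectrum has a square-root edge, in the sense that $|\{i:G_{k,i}\le t\}|=O(r\,t^{3/2})$ for $t\in[G,1/2]$. Then (c) is $\tO(p(N+r^2/\sqrt G))$.
\end{corollary}

Bound (\ref{eq:worst}) replaces $d\,\tsr(X)$ in (\ref{eq:GS}) by $r^2$, and $\mathrm{poly}(p)$ by $p$.\footnote{The term $r^2$ in $N$ matters only if $r^2>\nnz(X)+dp$. In that case our reduction with plain conjugate gradients takes time $\tO(p(\nnz(X)+dp)/\sqrt G)$, which is within (\ref{eq:GS}). So the term can be dropped from (\ref{eq:worst}).} The main point of Theorem~\ref{thm:main} is that it goes beyond (\ref{eq:worst}) in two directions.

Parts (a) and (b) change the exponents with no assumption on the spectrum. Take $k=p=1$ and $N=\Theta(\nnz(X))$, and put $\Upsilon=r^2/(G^2N)$. In units of $N$, the bounds (\ref{eq:GS}), (\ref{eq:worst}) and (b) are respectively
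\[
1+(\Upsilon d/r)^{1/4},\qquad 1+\Upsilon^{1/4},\qquad 1+(\Upsilon r^\eta)^{1/5},
\]
the last one for $N\ge r^{3+1/\eta}$. As an example, let $d=n=N^{3/4}$, $r=N^{1/4}$ and $G=N^{-3/4}$. Dense methods cost at least $N^{1.5}$. Krylov methods and (\ref{eq:GS}) give $N^{1.375}$. Power iteration with $2r$ vectors, which sees a constant gap, gives $N^{1.25}$, and so does (\ref{eq:worst}). Part (a) gives $N^{1.22}$. This gain is for sparse inputs: on dense inputs, fast matrix multiplication can be applied directly to Power iteration with $2r$ vectors.

Part (c) helps for dense and sparse inputs alike. Let $\sigma_i=1-((i-1)/R)^{2/3}$ for $i\le R$, let the other singular values vanish, and take $k=p=1$. Then $r=\Theta(R)$ and $G=R^{-2/3}$. The bound (\ref{eq:GS}) is nearly linear when $\nnz(X)\ge dR^{7/3}$, the bound (\ref{eq:worst}) when $\nnz(X)\ge d+R^{10/3}$, and (c) already when $\nnz(X)\ge d+R^{7/3}$.

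We do not claim matching lower bounds.

\subsection{Related work}
Besides \cite{GS} and \cite{Garber}, the closest result is LazySVD \cite{AL}. For $p=k$ it runs in time $\tO(k(\nnz(X)+dk)/\sqrt G)$ or, for columns of equal norm, in time
\[
\tO\left(knd+k(nd)^{3/4}\,(d\|X\|_F^2/\sigma_k^2)^{1/4}\,G^{-1/2}\right).
\]
Since $r^2\le d\|X\|_F^2/\sigma_k^2$ when $p=k$, bound (\ref{eq:worst}) is never larger than the latter. For $k=1$, Gupta and Sidford \cite{GuS} sample entries within columns. They replace $dr$ by $r(s+\sqrt{rs})$ when the columns have numerical sparsity $s$. This is $\Theta(dr)$ in the worst case, though for small $s$ their bound can be better than ours. All these bounds have the exponents $3/4$ and $1/2$. Sketching methods \cite{CW,CD} need no gap, but depend polynomially on $1/\epsilon$.

Several of our tools are borrowed. Sampling both rows and columns by their norms goes back to \cite{FKV}, and acceleration through regularized subproblems is as in \cite{FGKS}. Our preconditioner has the classical two-level additive form \cite{Xu}. Sketched preconditioners for large outlying eigenvalues appear in \cite{DMY}. The coarse matrix estimator applies the jackknife to a Hoeffding decomposition \cite{ES}, and its heavy tails are handled by Minsker's truncation and recentering \cite{Minsker}.

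Momentum of fractional order, and the use of Parseval's identity to measure its noise, are due to Yarotsky \cite{Yar}, who studied least squares with power-law spectra. Randomly sparsified iterations appear in \cite{LW,WW,BT}. Recovering eigenvectors from resolvent expansions is an idea from substructuring \cite{KXS}. To our knowledge, the estimator of Section~\ref{sec:coarse}, the sampled implementation in Section~\ref{sec:frac}, and the resulting runtimes are new.

\paragraph{Organization}
Section~\ref{sec:pre} fixes notation and lists the standard facts we use. Section~\ref{sec:main} presents the reduction and the two solvers, and then proves Theorem~\ref{thm:main}. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We delete the zero columns of $X$, so that $n\le\nnz(X)$. Let $A=XX^\top$ and $\lambda_i=\sigma_i^2$. Unmarked norms are Euclidean or spectral, and $\|x\|_T^2=x^\top Tx$. We identify a subspace of $\R^d$ with an orthonormal basis $V$, and write
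\[
P_V=I-VV^\top,\qquad A_V=P_VAP_V,\qquad\nu(V)=\|A_V\| .
\]
By the minimax principle, $\nu(V)\ge\lambda_{\dim V+1}$, and $\lambda_i(A_{V'})\le\lambda_i(A_V)\le\lambda_i$ whenever $V\subseteq V'$.

A \emph{$\zeta$-accurate product} of $B$ with $x$ is a vector within $\zeta\|B\|\|x\|$ of $Bx$. By induction, $l\le1/\zeta$ successive products of this kind give $B^lx$ with error at most
\begin{equation}\label{eq:inexact}
((1+\zeta)^l-1)\|B\|^l\|x\|\le2l\zeta\|B\|^l\|x\| .
\end{equation}

\subsection{Power iteration}
Throughout, $L$ is a sufficiently large multiple of $\log(nd/(G\epsilon\delta))$. The following is a form of the usual analysis \cite{HMT}.
\begin{lemma}\label{lem:power}
Let $B\succeq0$ be $d\times d$, let $0\le j<d$ and $\beta\ge\lambda_{j+1}(B)$, and let $\Gamma$ be a $d\times j$ Gaussian matrix. With high probability, for every $Y$ with $\|Y-B^L\Gamma\|\le\beta^L\|\Gamma\|$, all unit vectors $x$ orthogonal to the range of $Y$ satisfy $x^\top Bx\le2\beta$.
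\end{lemma}
We also use that, for a Gaussian vector $g$, the number $\|B^Lg\|^{1/L}$ is within a factor $1.1$ of $\|B\|$ with high probability. By (\ref{eq:inexact}), this remains true with $2^{-L}$-accurate products.

\subsection{Solvers for linear systems}\label{sec:solvers}
Let $M,\cP\succ0$, and let $\kappa$ be the ratio of the extreme eigenvalues of $\cP M$. Preconditioned conjugate gradients computes a $\zeta$-accurate product with $M^{-1}$ from $O(\sqrt\kappa\log(2/\zeta))$ products with $M$ and $\cP$.

Chebyshev iteration tolerates errors (cf.\ \cite{GO}). If $C$ is symmetric with spectrum in a known interval $[1/\kappa,1]$, $\kappa\ge2$, then a $\zeta$-accurate product with $C^{-1}$ needs $t=O(\sqrt\kappa\log(\kappa/\zeta))$ products with $C$, each $\mathrm{poly}(\zeta/\kappa)$-accurate. Indeed, the polynomial approximating $1/x$ has Chebyshev coefficients $O(\kappa)$, and the three-term recurrence amplifies each error by a factor $O(t)$.

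\subsection{Sampling}
Let $q$ be a positive probability vector. A \emph{$c$-sample} is the diagonal matrix $D=\frac1c\sum_{t=1}^ce_{i_t}e_{i_t}^\top/q_{i_t}$, where the $i_t$ are drawn independently from $q$. Direct computation gives
\begin{equation}\label{eq:sample}
\E D=I,\qquad \E[(D-I)T(D-I)]=\tfrac1c\left(\mathrm{diag}(T_{ii}/q_i)-T\right).
\end{equation}
By the Johnson--Lindenstrauss lemma, multiplying a matrix by $O(L)$ Gaussian vectors gives all its row norms within a factor $2$, with high probability. We also use the matrix Bernstein inequality \cite{Tropp}. Let $\Xi$ be a random symmetric $s\times s$ matrix with $\|\Xi\|\le R$ and $\|\E\Xi^2\|\le v$. With probability $1-\delta$, the average of $t$ independent copies is within $O(\sqrt{v\log(s/\delta)/t}+R\log(s/\delta)/t)$ of $\E\Xi$.

\subsection{Matrix multiplication}
Let $\omega>2$ be a fixed number such that $r\times r$ matrices can be multiplied in time $O(r^\omega)$. Positive definite matrices can then be inverted in the same time. Any $\omega>9/4$ is allowed \cite{OpenAI}. Let $\MM(r,m)$ be the cost of a product whose three dimensions are $r,r,mr$, in any order. For $\beta\ge1$ it is known that $\MM(r,r^\beta)\le r^{\beta+1+1/(4\beta)+o(1)}$; see \cite{Uz} and \cite[Theorem 1.2]{ABZ}. Splitting into blocks, and taking $\beta=1/(2\eta)$ for the second bound, we get
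\begin{equation}\label{eq:MM}
\MM(r,m)=O(mr^\omega),\qquad \MM(r,m)=O\big((m+r^{1/(2\eta)})\,r^{2+\eta}\big).
\end{equation}
These recent results affect only numerical exponents. The classical bound of \cite{LR} also gives Theorem~\ref{thm:main}(b), with a larger power of $r$ in the last term.

\subsection{Precision and high probability bounds}
We count real arithmetic operations. As in \cite{GS}, the eigendecomposition of a symmetric matrix of order $s$ is charged $\tO(s^3)$. The errors of deflation and of the iterative solvers are accounted for in the proofs. The notation $\tO$ hides powers of $L$, and in particular no dependence on $\sigma_1/\sigma_{k+1}$. ``With high probability'' means with failure probability at most $(G\epsilon\delta/(nd))^{C}$ for a large constant $C$, which allows a union bound over all steps. We always have $\log(1/\zeta)=\tO(1)$.

\section{Sampling-based Approach for Low-Rank Approximation}\label{sec:main}

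\subsection{The deflation strategy}\label{sec:defl}
We maintain a subspace $V$ and a shift $\mu>\nu(V)$. We enlarge $V$ and lower $\mu$ until $\mu$ reaches $\lambda_k$. The subspace $V$ need not be close to an invariant subspace, and its dimension will always be $O(p\log(2/G))$.

\begin{definition}
A pair $(V,\mu)$ with $\mu>0$ is \emph{admissible} if the eigenvalues $a_1\ge a_2\ge\cdots$ of $A_V/\mu$ satisfy $a_1\le1-G/4$ and
\[
a_i\le2\lambda_i/\lambda_k,\qquad 1-a_i\ge G_{k,i}/2\qquad\text{for all }i>p .
\]
A \emph{batch solve} computes $\zeta$-accurate products of $(\mu I-A_V)^{-1}$ with $\tO(p)$ given vectors, for an admissible pair.
\end{definition}
Enlarging $V$ or increasing $\mu$ preserves admissibility. In this subsection we take $\zeta=(G/8)^{2L}$.

\subsubsection{Lowering the shift}
The procedure $\textsc{Lower}(V,\mu)$ applies $(\mu I-A_V)^{-1}$ to $p$ Gaussian vectors $L$ times, and adds the results to $V$ to form $V'$. It then estimates $\|(\mu I-A_{V'})^{-1}\|$ to obtain a number $\Delta'$ with
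\[
(\mu-\nu(V'))/2\le\Delta'\le\mu-\nu(V').
\]
It returns $V'$ and $\mu'=\mu-\Delta'/2$.
\begin{lemma}\label{lem:lower}
Let $(V,\mu)$ be admissible with $\mu\ge\lambda_k$. With high probability, $(V',\mu')$ is admissible and $\mu'-\lambda_{p+1}\le\frac78(\mu-\lambda_{p+1})$.
\end{lemma}

\subsubsection{Capturing the eigenvectors above the shift}
Let $\Delta=G\mu/4$ and $J=\lceil\log_2(4/G)\rceil$. For $0\le j\le J$, let $\mu_j=\mu+(2^j-1)\Delta$ and $B_j=(\mu_jI-A_V)^{-1}$. Let $Q$ be an orthonormal basis for the range of $P_VAV$. Define $\cK(V,\mu)$ to be the span of
\[
V,\qquad A_V^{\,l-1}Q,\qquad B_j^{\,l}Q\qquad(1\le l\le L,\ 0\le j\le J),
\]
where the last blocks are the approximations returned by batch solves.
\begin{lemma}\label{lem:capture}
Let $(V,\mu)$ be admissible and $\epsilon'=\epsilon G/(32d^2)$. Every eigenvector $u$ of $A$ with eigenvalue at least $(1-G/8)\mu$ is within distance $\epsilon'\|P_Vu\|$ of $\cK(V,\mu)$.
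\end{lemma}

\subsubsection{A symmetric form of the systems}
Given an admissible pair, put
\[
H=\frac1{\sqrt\mu}\begin{pmatrix}0&P_VX\\X^\top P_V&0\end{pmatrix},\qquad M=I-H^2,\qquad M_\gamma=M+\gamma I .
\]
The matrix $M$ is block diagonal with first block $I-A_V/\mu$, so it suffices to solve systems in $M$. The nonzero eigenvalues of $H^2$ are the nonzero $a_i$, each taken twice. Admissibility therefore gives
\begin{equation}\label{eq:H}
\tfrac G4I\preceq M\preceq I,\qquad\|H\|_F^2\le4r,\qquad\mathrm{tr}\big(H^2M_\gamma^{-3/2}\big)=O(\tau(\gamma)).
\end{equation}
In particular, $M\preceq M_\gamma\preceq(5\gamma/G)M$ for $\gamma\ge G$.

We compute $V^\top X$ in time $\tO(pN)$. This represents $H$ as a sparse matrix, whose entries can be found by binary search, plus a factored matrix of rank $\tO(p)$. Hence a product with $H$ costs $\tO(\nnz(X)+dp)$. Moreover, for $c\ge p$, a $c\times c$ submatrix of $H$ can be applied to a vector in time $\tO(c^2)$, and a $c\times mc$ submatrix can be written down in time $\tO(\MM(c,m))$. Repeated indices are allowed.

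\subsection{Preconditioning with a sampled coarse matrix}\label{sec:coarse}
Fix $\gamma\in[G,1]$. Draw $s=O((1+\|H\|_F^2)L)=\tO(r)$ columns of $H$, with probabilities $\pi_i$ proportional to their estimated squared norms. Divide each by $\sqrt{s\pi_i}$, and call the resulting matrix $\Omega$. The Bernstein inequality, with $R,v=O(\|H\|_F^2)$, gives with high probability
\begin{equation}\label{eq:Omega}
\|\Omega\Omega^\top-H^2\|\le1/4 .
\end{equation}
Let $h=2+\lceil\log_2(1/\gamma)\rceil$ and $Z=H^{2h}\Omega$. We never form $Z$; it and its transpose can be applied to a vector in time $\tO(N)$. The coarse matrix is
\[
K=Z^\top MZ=\Omega^\top H^{4h}\Omega-\Omega^\top H^{4h+2}\Omega\in\R^{s\times s}.
\]
\begin{lemma}\label{lem:precond}
Assume (\ref{eq:Omega}), and let $\hat K$ be symmetric with $\|\hat K-K\|\le\gamma$. Then $\cP=I+Z(\hat K+3\gamma I)^{-1}Z^\top$ satisfies
\[
(2h+320)^{-1}M_\gamma^{-1}\preceq\cP\preceq3M_\gamma^{-1}.
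\]
\end{lemma}

It remains to estimate $K$. Put $S=\Omega/2$, so that $\|S\|\le1$, and let $\ell\in\{4h+1,4h+3\}$. Consider the multilinear map
\[
\Phi(D_1,\dots,D_\ell)=S^\top D_1HD_2H\cdots HD_\ell S .
\]
We need $\Phi(I,\dots,I)=S^\top H^{\ell-1}S$. From estimated row norms, mixed with the uniform distribution, we obtain a positive distribution $q$ and a number $\rho=\tO(r)$ with
\begin{equation}\label{eq:q}
\|e_i^\top H\|^2+\|e_i^\top S\|^2\le\rho\,q_i\qquad\text{for all }i .
\end{equation}
Let $c=\lceil\max\{4\ell^2\rho,s,p\}\rceil=\tO(r)$, and let $m$ be a positive integer.

Putting an $mc$-sample in every argument of $\Phi$ gives an error of order $m^{-1/2}$. We reduce the error to $1/m$ at essentially the same cost. Draw independent $c$-samples $D_j^a$ and $\tilde D_j^{ab}$, for $j\le\ell$ and $a,b\le m$. Then $D_j=\frac1m\sum_aD_j^a$ is an $mc$-sample. Define
\begin{align*}
F_j&=\frac1{m^2}\sum_{a,b=1}^m\Phi\big(D_1,\dots,D_{j-2},\,D_{j-1}^a,\,\tilde D_j^{ab},\,D_{j+1}^b,\,D_{j+2},\dots,D_\ell\big),\\
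F&=\sum_{j=1}^\ell F_j-(\ell-1)\,\Phi(D_1,\dots,D_\ell).
\end{align*}
For $j=1$ and $j=\ell$, the missing neighbor of position $j$ is omitted. The term $F_j$ uses $m^2c$ indices in position $j$, but each of them interacts with only $c$ indices on either side. For a random matrix $\Xi$, write
\[
\rms{\Xi}=\max\{\|\E\,\Xi^\top\Xi\|,\|\E\,\Xi\,\Xi^\top\|\}^{1/2}.
\]
This is a supremum of $L^2$ seminorms, so it obeys the triangle inequality.

\begin{lemma}\label{lem:chain}
We have $\E F=S^\top H^{\ell-1}S$ and $\rms{F-\E F}\le1/m$. One copy of $F$ can be computed in time $\tO(m\,\MM(r,m))$.
\end{lemma}

The matrix $F$ may have heavy tails, since a sampled row and a sampled column can meet at a large entry. The next lemma, which follows the method of \cite{Minsker}, needs only the second moment.

\begin{lemma}\label{lem:clip}
Let $F$ be a random $s\times s$ matrix with symmetric mean, $\|\E F\|\le1$ and $\rms{F-\E F}\le1/m$. From $\tO(1)$ independent copies, in additional time $\tO(s^\omega)$, one can compute a symmetric matrix that is within $1/m$ of $\E F$ with high probability.
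\end{lemma}

\begin{corollary}\label{cor:solve1}
For $\gamma\in[G,1]$ and $m=\lceil8/\gamma\rceil$, a batch solve can be done with high probability in time $\tO\big(m\,\MM(r,m)+r^\omega+pN\sqrt{\gamma/G}\big)$.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:chain} and~\ref{lem:clip}, used for both values of $\ell$, give $\hat K$ with error at most $8/m\le\gamma$. We invert $\hat K+3\gamma I$ once. A product with $\cP$ then costs $\tO(N+s^2)=\tO(N)$. By Lemma~\ref{lem:precond} and (\ref{eq:H}), conjugate gradients for $M$ with preconditioner $\cP$ needs $\tO(\sqrt{\gamma/G})$ iterations per vector.
\end{proof}

\subsection{Solving with fractional momentum}\label{sec:frac}
Fix $\gamma\in[G,1]$. Let $\hH=H/\sqrt{1+\gamma}$ and $\hM=I-\hH^2=M_\gamma/(1+\gamma)$. The spectrum of $\hM$ lies in $[\gamma/2,1]$. We wish to solve $\hM x^*=b$. Set
\[
\Lambda=2+\ln(2/\gamma),\qquad\alpha=2-1/\Lambda,\qquad\sum_{u\ge1}w_uz^u=1-(1-z)^\alpha .
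\]
Here $w_1=\alpha$, the other weights are negative, and the weights sum to $1$. Hence $\sum_u|w_u|=2\alpha-1<3$. Consider the iteration
\begin{equation}\label{eq:iter}
x_t=b+\hH^2\hat x_t+\xi_t,\qquad\hat x_t=\sum_{u=1}^tw_ux_{t-u}\qquad(t\ge0),
\end{equation}
where $\xi_t$ is sampling noise. The choice $\alpha=1$ would give Richardson iteration, and $\alpha=2$ the extrapolation $2x_{t-1}-x_{t-2}$. Define polynomials $\phi_t$ by
\[
\sum_{t\ge0}\phi_t(a)z^t=\frac1{1-a+a(1-z)^\alpha}.
\]
Taking generating functions in (\ref{eq:iter}) gives $x_t=\sum_{u=0}^t\phi_{t-u}(\hH^2)(b+\xi_u)$. The next lemma bounds the response to the noise and the error of the noiseless iteration.

\begin{lemma}\label{lem:parseval}
Let $g=1-a\in[\gamma/2,1]$. Then
\[
\sum_{t\ge0}\phi_t(a)^2=O(\Lambda^2g^{-3/2}),\qquad
\sum_{t\ge0}\Big(1-g\sum_{u=0}^t\phi_u(a)\Big)^2=O(\Lambda^2\gamma^{-1/2}).
\]
\end{lemma}

The noise should thus be measured in the norm of $T=\hM^{-3/2}$. Suppose that we have a positive distribution $q$ and numbers $\rho,\bar\tau\ge1$ with
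\begin{equation}\label{eq:scores}
(\hH^2)_{ii}\le\rho\,q_i,\qquad(\hH T\hH)_{ii}\le\bar\tau\,q_i,\qquad\rho=O(r),\qquad\bar\tau=O(\tau(\gamma)).
\end{equation}
For a large constant $C_0$, let $c=\lceil100\rho\rceil+p$, $m=\lceil C_0\Lambda^2\bar\tau/c\rceil$ and $t_0=\lceil C_0\Lambda^2\gamma^{-1/2}\rceil$.

A \emph{particle} is a multiple of a coordinate vector. Given a vector $b'$ and a distribution $\cD$ on particles, the procedure $\textsc{Move}(b',\cD)$ returns a list of $mc$ particles. It performs the following $m$ times, independently. Draw $c$ particles from $\cD$, let $\bar y$ be their average, and let $z=b'+\hH\bar y$. Then draw $c$ indices $i$ from $q$, and output the particles $(z_i/q_i)e_i$. Only these coordinates of $z$ are computed, so $\textsc{Move}$ takes time $\tO(mc^2)$.

\begin{algorithm}[ht]
\caption{Sampled iteration with fractional momentum}\label{alg:frac}
\begin{algorithmic}
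\STATE \textbf{Input:} $b$, and $q,\rho,\bar\tau$ satisfying (\ref{eq:scores})
\STATE Let $\cY_0$ consist of the zero particle
\FOR{$t=1$ \TO $t_0-1$}
\STATE Define $\cD_t$: choose $u\in\{1,\dots,t\}$ with probability $|w_u|/3$, and return $3\,\mathrm{sign}(w_u)$ times a uniform element of $\cY_{t-u}$; with the remaining probability return $0$
\STATE $\cY_t'=\textsc{Move}\big((w_1+\dots+w_t)\,b,\ \cD_t\big)$
\STATE $\cY_t=\textsc{Move}\big(0,\ \text{the uniform distribution on }\cY_t'\big)$
\ENDFOR
\STATE \textbf{Output:} $\bar x=b+\hH\,\frac1{t_0}\sum_{t<t_0}y_t$, where $y_t$ is the average of $\cY_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:particles}
Algorithm~\ref{alg:frac} runs in time $\tO(N+r\tau(\gamma)/\sqrt\gamma)$, and $\E\|\bar x-x^*\|^2\le\|x^*\|^2/4$.
\end{lemma}

\noindent\textbf{Tuning the sampling distribution:} Lemma~\ref{lem:tune} in Appendix~\ref{app:tune} shows how to achieve (\ref{eq:scores}) within the same time bound.

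\begin{corollary}\label{cor:solve2}
For $\gamma\in[G,1]$, a batch solve can be done with high probability in time $\tO\big(p\,(N\sqrt\gamma+r\tau(\gamma))/\sqrt G\big)$.
\end{corollary}
\begin{proof}
Apply Algorithm~\ref{alg:frac} repeatedly to the exact residual, adding its output to the current solution. Each round divides the expected squared error by at least $4$. By Markov's inequality, $\tO(1)$ rounds give an accurate product with $M_\gamma^{-1}$. Now $M^{-1}=M_\gamma^{-1}C^{-1}$, where $C=I-\gamma M_\gamma^{-1}$ has spectrum in $[G/(5\gamma),1]$. By Section~\ref{sec:solvers}, $\tO(\sqrt{\gamma/G})$ accurate products with $M_\gamma^{-1}$ suffice for each vector.
\end{proof}

\subsection{The Algorithm}
Algorithm~\ref{alg:main} alternates between the two procedures of Section~\ref{sec:defl}. We write $\Pi_\cK$ for the orthogonal projection onto $\cK$.

\begin{algorithm}[ht]
\caption{Low-rank approximation from batch solves}\label{alg:main}
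\begin{algorithmic}
\STATE \textbf{Input:} $X,k,p,G,\epsilon,\delta$
\STATE Let $V$ be the range of $A^L\Gamma$, for a Gaussian $\Gamma\in\R^{d\times(k-1)}$
\STATE Estimate $\|A_V\|$ and choose $\mu\in[2\nu(V),4\nu(V)]$
\STATE Add to $V$ the range of $A^L\Gamma'$, for a Gaussian $\Gamma'\in\R^{d\times k}$
\STATE $\cK=\cK(V,\mu)$
\WHILE{$\sigma_k(\Pi_\cK X)^2<(1-G/8)\mu$}
\STATE $(V,\mu)=\textsc{Lower}(V,\mu)$
\STATE $\cK=\cK(V,\mu)$
\ENDWHILE
\STATE \textbf{Output:} the projection $\hPi$ onto the top $k$ left singular vectors of $\Pi_\cK X$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness:} By Lemma~\ref{lem:power}, the first subspace satisfies $\lambda_k\le\nu(V)\le2\lambda_k$. So initially $2\lambda_k\le\mu\le8\lambda_k$, $a_1\le1/2$ and $a_i\le\lambda_i/\lambda_k$. Since $1-\lambda_i/\lambda_k\ge G_{k,i}$ for $i>p$, the pair is admissible. After the second block is added, Lemma~\ref{lem:power} gives $\nu(V)\le2\lambda_{k+1}$, and this persists as $V$ grows.

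Consider an admissible pair with $\lambda_k\ge(1-G/8)\mu$. For $i\le k$ we have $\sigma_i\|P_Vu_i\|=\|P_VXv_i\|\le\sqrt2\,\sigma_{k+1}$. Lemma~\ref{lem:capture} therefore gives
\begin{equation}\label{eq:chi}
\chi:=\|(I-\Pi_\cK)X_k\|_F\le\epsilon'\sqrt{2k}\,\sigma_{k+1}\le\frac{\epsilon G}{16d}\,\sigma_{k+1}.
\end{equation}
Consequently $\sigma_k(\Pi_\cK X)\ge\sigma_k(\Pi_\cK X_k)\ge(1-G/16)\sigma_k$. If $\mu\le\lambda_k$, the loop therefore stops. Hence $\textsc{Lower}$ is called only when $\mu>\lambda_k$, and Lemma~\ref{lem:lower} keeps the pair admissible. At each call, $\mu-\lambda_{p+1}\ge G\lambda_k$. This difference starts at no more than $8\lambda_k$ and shrinks by a factor $7/8$ per call, so there are $O(\log(2/G))$ calls.

At termination, $\lambda_k\ge\sigma_k(\Pi_\cK X)^2\ge(1-G/8)\mu$, so (\ref{eq:chi}) holds. We have
\[
\|\hPi X\|_F^2=\sum_{i\le k}\sigma_i(\Pi_\cK X)^2\ge\|\Pi_\cK X_k\|_F^2=\|X_k\|_F^2-\chi^2 .
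\]
Equivalently, $\sum_i\big(\sigma_i(X-\hPi X)^2-\sigma_{k+i}^2\big)\le\chi^2$. Each summand is nonnegative because $\hPi X$ has rank $k$. Hence $\sigma_i(X-\hPi X)\le\sigma_{k+i}+\chi$ for all $i$. Normalize $\|\cdot\|_\star$ so that it agrees with the spectral norm on rank-one matrices. Then
\[
\|X-\hPi X\|_\star\le\|X-X_k\|_\star+d\chi\le\|X-X_k\|_\star+\epsilon\sigma_{k+1}\le(1+\epsilon)\|X-X_k\|_\star .
\]

\noindent\textbf{Runtime:} All subspaces have dimension $\tO(p)$. The products with $A$, the orthogonalizations, and the eigendecompositions of $A$ compressed to $\cK$ cost $\tO(p\,\nnz(X)+dp^2)$ in total. What remains is $\tO(1)$ batch solves. Corollary~\ref{cor:solve2} gives (c).

For (a) let $\theta=\omega$, and for (b) let $\theta=2+\eta$. By Corollary~\ref{cor:solve1} and (\ref{eq:MM}), the cost is
\[
\tO\left(r^\theta\gamma^{-2}+pN\sqrt{\gamma/G}\right),
\]
plus $\tO(r^{3+1/\eta})$ in case (b). At $\gamma_*=(r^\theta\sqrt G/(pN))^{2/5}$, both terms equal $(pN)^{4/5}r^{\theta/5}G^{-2/5}$. If $\gamma_*<G$, take $\gamma=G$, and both terms are at most $pN$. If $\gamma_*>1$, use conjugate gradients without a preconditioner, at cost $\tO(pN/\sqrt G)\le\tO(pN\sqrt{\gamma_*/G})$.

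The best $\gamma$ need not be known. We interleave the unpreconditioned run with one run for each power of two in $[G,1]$, and return the first output. With high probability all runs are correct, and the overhead is a factor $O(\log(2/G))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (\ref{eq:worst}), use $\tau(\gamma)\le r\gamma^{-3/2}$ with $\gamma=\max\{G,r/\sqrt N\}$. For the second claim, take $\gamma=G$. The assumption gives $pG^{-3/2}=O(r)$. Each dyadic range of values of $G_{k,i}$ in $[G,1/2]$ contributes $O(r)$ to $\tau(G)$, and so do the indices with $G_{k,i}>1/2$. Thus $\tau(G)=O(r\log(2/G))$.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proofs from Sections~\ref{sec:pre} and~\ref{sec:defl}}
\begin{proof}[Proof of Lemma~\ref{lem:power}]
The case $j=0$ is trivial. Otherwise, let $U$ hold the top $j$ eigenvectors of $B$, and let $R=\Gamma(U^\top\Gamma)^{-1}U^\top$. By standard bounds for Gaussian matrices, with probability $1-\delta'$ the number $\kappa=\|\Gamma\|\,\|(U^\top\Gamma)^{-1}\|$ is at most $\mathrm{poly}(d/\delta')$. So with high probability $1+2\kappa\le2^L$.

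Since $U^\top(I-R)=0$, we have $\|B^L(I-R)\|\le(1+\kappa)\beta^L$. Since $x^\top Y=0$, we have $\|x^\top B^LR\|\le\kappa\beta^L$. Jensen's inequality now gives
\[
(x^\top Bx)^L\le x^\top B^Lx\le(1+2\kappa)\beta^L\le(2\beta)^L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $B=(\mu I-A_V)^{-1}$ and $\beta=1/(\mu-\lambda_{p+1})$. Then $\lambda_{p+1}(B)\le\beta$ and $\|B\|\le4/(G\mu)\le4\beta/G$. By (\ref{eq:inexact}), the computed block differs from $B^L\Gamma$ by at most $2L\zeta\sqrt p\,(4\beta/G)^L\|\Gamma\|\le\beta^L\|\Gamma\|$. For a unit vector $x\perp V'$, Jensen's inequality and Lemma~\ref{lem:power} give
\[
(\mu-x^\top Ax)^{-1}=(\mu-x^\top A_Vx)^{-1}\le x^\top Bx\le2\beta .
\]
Since $\lambda_{p+1}\le(1-G)\lambda_k\le(1-G)\mu$, we conclude that
\[
\mu-\nu(V')\ge(\mu-\lambda_{p+1})/2\ge G\mu/2 .
\]
This also holds if $V'=\R^d$, as then $\nu(V')=0$. It follows that $\Delta'/2\ge(\mu-\lambda_{p+1})/8$, which is the claimed decrease.

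Since $\Delta'\le\mu-\nu(V')$, we have $\mu'-y\ge(\mu-y)/2$ for all $y\in[0,\nu(V')]$. In particular $\mu'\ge\lambda_k/2$. Take $y=\lambda_i(A_{V'})\le\lambda_i$. The eigenvalue $a_i=y/\mu'$ of the new pair satisfies $a_i\le2\lambda_i/\lambda_k$ and
\[
1-a_i=\frac{\mu'-y}{\mu'}\ge\frac12\Big(1-\frac y\mu\Big).
\]
The right side is at least $G/4$ for $i=1$, and at least $(1-\lambda_i/\lambda_k)/2\ge G_{k,i}/2$ for $i>p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Let $Au=\lambda u$ with $\lambda\ge\mu-\Delta/2$, and let $y=P_Vu$. Since $V\subseteq\cK$, it suffices to approximate $y$. Applying $P_V$ to the eigenvalue equation gives
\[
b:=(\lambda I-A_V)y=P_VAVV^\top u ,
\]
so $b$ lies in the range of $Q$.

Suppose first that $\lambda>\mu_J$. Since $\mu_J\ge2\mu-\Delta\ge2\nu(V)$, the matrix $R=A_V/\lambda$ has norm at most $1/2$. The vector $\sum_{l<L}R^lb/\lambda=y-R^Ly$ lies in $\cK$ and is within $2^{-L}\|y\|$ of $y$.

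Otherwise, let $j$ be the least index with $\lambda\le\mu_j$. Then $\mu_j-\lambda\le2^{j-1}\Delta$. Also $\|B_j\|\le1/(2^j\Delta)$, because $\nu(V)\le\mu-\Delta$. So $R=(\mu_j-\lambda)B_j$ has norm at most $1/2$. As $B_jb=(I-R)y$, we get
\[
\sum_{l<L}(\mu_j-\lambda)^l\,(B_j^{\,l+1}Q)\,Q^\top b=y-R^Ly .
\]
Replacing each block $B_j^{\,l+1}Q$ by its computed version gives a vector in $\cK$. We have $\|b\|\le\lambda\|y\|\le3\mu\|y\|$. By (\ref{eq:inexact}), the replacement changes the sum by at most
\[
\sum_{l<L}2^{-l}\cdot2L\zeta\sqrt d\,\|B_j\|\,\|b\|\le48L\zeta\sqrt d\,\|y\|/G .
\]
Our choices of $L$ and $\zeta$ give $2^{-L}+48L\zeta\sqrt d/G\le\epsilon'$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:coarse}}
\begin{proof}[Proof of Lemma~\ref{lem:precond}]
Let $C=\hat K+3\gamma I$, so that $K+2\gamma I\preceq C\preceq K+4\gamma I$. By (\ref{eq:Omega}), $\|Z\|^2\le\|\Omega\|^2\le2$, and hence $C\succeq Z^\top M_\gamma Z$. This means $\|M_\gamma^{1/2}ZC^{-1/2}\|\le1$, or $ZC^{-1}Z^\top\preceq M_\gamma^{-1}$. Adding $I\preceq2M_\gamma^{-1}$ gives the upper bound.

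For the lower bound we use the least-norm identity
\[
x^\top\cP^{-1}x=\min_w\left\{\|x-Zw\|^2+w^\top Cw\right\}.
\]
Write $x=x_1+x_2$, where $x_1$ is the component on the eigenvalues of $H^2$ that are at least $1-1/h$. Then $\|x_2\|^2\le h\,x_2^\top Mx_2$. Since $(1-1/h)^h\ge1/4$, we can write $x_1=H^{2h}v$, with $v$ in the same invariant subspace and $\|v\|\le4\|x\|$.

Let $\Pi$ be the spectral projection of $H^2$ for the eigenvalues that are at least $1/2$. Then $\Pi v=v$, and (\ref{eq:Omega}) gives $\Pi\Omega\Omega^\top\Pi\succeq\Pi/4$. So there is a vector $w$ with $\Pi\Omega w=v$ and $\|w\|\le8\|x\|$. For this $w$ we have $Zw=x_1+z$, where
\[
z=H^{2h}(I-\Pi)\Omega w,\qquad\|z\|\le2^{-h}\cdot16\|x\|\le4\gamma\|x\| .
\]
Therefore
\begin{align*}
x^\top\cP^{-1}x&\le\|x_2-z\|^2+\|x_1+z\|_M^2+4\gamma\|w\|^2\\
&\le2\|x_2\|^2+2\|x_1\|_M^2+4\|z\|^2+256\gamma\|x\|^2\le2h\,x^\top Mx+320\gamma\|x\|^2 .\qedhere
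\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
In every term of $F$, the arguments of $\Phi$ are independent and have mean $I$. The coefficients sum to $\ell-(\ell-1)=1$, so $\E F=\Phi(I,\dots,I)$.

\emph{A moment bound.} Let $Y_1,\dots,Y_\ell$ be independent. Suppose that each $Y_j$ is the identity, a $c_j$-sample, or a $c_j$-sample minus the identity. Put $\theta_j=1$, $\theta_j=1+\rho/c_j$ or $\theta_j=\rho/c_j$, respectively. We claim that
\begin{equation}\label{eq:moment}
\rms{\Phi(Y_1,\dots,Y_\ell)}^2\le\theta_1\cdots\theta_\ell .
\end{equation}
Suppose that $T=CT'C^\top$ with $C\in\{H,S\}$ and $T'\succeq0$. Then $\|T\|\le\|T'\|$, and (\ref{eq:q}) gives $T_{ii}\le\rho q_i\|T'\|$. By (\ref{eq:sample}), $\|\E\,Y_jTY_j\|\le\theta_j\|T'\|$. Now
\[
\Phi^\top\Phi=S^\top Y_\ell H\cdots HY_1\,SS^\top\,Y_1H\cdots HY_\ell S .
\]
Taking expectations over $Y_1,Y_2,\dots$ in this order gives $\|\E\,\Phi^\top\Phi\|\le\theta_1\cdots\theta_\ell$. The reverse order handles $\Phi\Phi^\top$, and (\ref{eq:moment}) follows.

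\emph{Cancellation of the first order.} Let $\bar F_j$ be $F_j$ with every $\tilde D_j^{ab}$ replaced by $I$. By multilinearity, $\bar F_j=\Phi(D_1,\dots,D_{j-1},I,D_{j+1},\dots,D_\ell)$. For $\mathcal J\subseteq\{1,\dots,\ell\}$, let $\Phi_{\mathcal J}$ have the argument $D_j-I$ in the positions $j\in\mathcal J$, and $I$ elsewhere. Then $\Phi(D_1,\dots,D_\ell)=\sum_{\mathcal J}\Phi_{\mathcal J}$ and $\bar F_j=\sum_{\mathcal J\not\ni j}\Phi_{\mathcal J}$. Hence
\[
\sum_j\bar F_j-(\ell-1)\Phi(D_1,\dots,D_\ell)=\sum_{\mathcal J}(1-|\mathcal J|)\,\Phi_{\mathcal J}.
\]
The empty set contributes $\E F$, and the singletons contribute nothing. By (\ref{eq:moment}), $\rms{\Phi_{\mathcal J}}\le(\rho/(mc))^{|\mathcal J|/2}\le(2\ell\sqrt m)^{-|\mathcal J|}$. So the other terms have total norm at most
\[
\sum_{t\ge2}(t-1)\frac{\ell^t}{t!}(2\ell\sqrt m)^{-t}\le\frac1{4m}\sum_{t\ge2}\frac{t-1}{t!}=\frac1{4m}.
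\]

\emph{The remaining noise.} The difference $F_j-\bar F_j$ is an average of $m^2$ terms. The term $(a,b)$ is linear in $\tilde D_j^{ab}-I$, which has mean zero and occurs in no other term. So all cross moments vanish. By (\ref{eq:moment}), each term has squared norm at most $(1+\rho/c)^\ell\rho/c\le1/(2\ell^2)$. Thus $\rms{F_j-\bar F_j}\le1/(\sqrt2\,\ell m)$. Summing over $j$,
\[
\rms{F-\E F}\le\frac1{4m}+\frac1{\sqrt2\,m}\le\frac1m .
\]

\emph{Cost.} Define $R_1^a=D_1^aS$, $R_j=\frac1m\sum_aR_j^a$ and $R_{j+1}^a=D_{j+1}^aHR_j$. These matrices have $s\le c$ columns. The matrix $R_j^a$ has at most $c$ nonzero rows, and $R_j$ has at most $mc$. To compute $R_{j+1}^a$, we write down a $c\times mc$ submatrix of $H$ and multiply it by the nonzero rows of $R_j$. This takes time $\tO(\MM(c,m))$, and it is done at most $\ell m$ times. Define $U_j^b=D_j^bHD_{j+1}\cdots HD_\ell S$, and compute these in the same way from the other end. Then $\Phi(D_1,\dots,D_\ell)=R_\ell^\top S$ and
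\[
F_j=\frac1{m^2}\sum_{a,b}(HR_{j-1}^a)^\top\,\tilde D_j^{ab}\,(HU_{j+1}^b),
\]
where $HR_0^a$ and $HU_{\ell+1}^b$ stand for $S$.

For fixed $a$, we need only the $mc$ rows of $HR_{j-1}^a$ selected by $\tilde D_j^{a1},\dots,\tilde D_j^{am}$. They are the product of an $mc\times c$ submatrix of $H$ with a $c\times s$ matrix. The same holds for $HU_{j+1}^b$ with $b$ fixed. Rows of $S$ are rescaled submatrices of $H$. Finally, for each $a$, the sum over $b$ is one product with dimensions $s,mc,s$. The total is $\tO(\ell m\,\MM(c,m))$. Since $\ell=\tO(1)$ and $c=\tO(r)$, this is $\tO(m\,\MM(r,m))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Replacing $F$ by $(F+F^\top)/2$ preserves the assumptions. Suppose that we have a symmetric $F'$ with $\|F'-\E F\|\le\chi$, where $\chi\ge1/m$. Initially $F'=0$ and $\chi=1$. For a fresh copy of $F$, let $\Xi=F-F'$. Then $\|\E\Xi^2\|\le m^{-2}+\chi^2\le2\chi^2$.

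Let $\psi(x)=x/(1+(x/4\chi)^2)$. For all real $x$ we have $|\psi(x)|\le2\chi$ and $|x-\psi(x)|\le x^2/(8\chi)$. The second inequality gives $\pm(\Xi-\psi(\Xi))\preceq\Xi^2/(8\chi)$, and so $\|\E\psi(\Xi)-\E\Xi\|\le\chi/4$. By the first inequality and the Bernstein inequality, the average of $O(L)$ copies of $\psi(\Xi)$ is within $\chi/4$ of its mean with high probability. Adding this average to $F'$ gives an estimate with error at most $\chi/2$. After $O(\log 2m)$ rounds the error is at most $1/m$. Each evaluation of $\psi(\Xi)$ takes two products and one positive definite inversion.
\end{proof}

\subsection{Proofs from Section~\ref{sec:frac}}
\begin{proof}[Proof of Lemma~\ref{lem:parseval}]
Let $|z|\le1$ and $v=(1-z)^\alpha$. Then $|v|\le4$ and $|\arg v|\le\alpha\pi/2$. Projecting onto the bisector of $1$ and $v$ gives
\[
|g+av|\ge\cos(\alpha\pi/4)\,(g+a|v|)\ge\frac{g+|v|}{10\Lambda}.
\]
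Here we used $\cos(\alpha\pi/4)=\sin(\pi/(4\Lambda))\ge1/(2\Lambda)$ and $g+|v|=g+g|v|+a|v|\le5(g+a|v|)$.

The two sequences in the lemma have the generating functions
\[
\frac1{g+av}\qquad\text{and}\qquad\frac1{1-z}\Big(1-\frac g{g+av}\Big)=\frac{a(1-z)^{\alpha-1}}{g+av}.
\]
Both are analytic in the unit disk and continuous on its closure. For $z=e^{i\vartheta}$ with $|\vartheta|\le\pi$, we have $2|\vartheta|/\pi\le|1-z|\le|\vartheta|$. By Parseval's identity, the two sums are at most $O(\Lambda^2)$ times
\[
\int_0^\infty\frac{d\vartheta}{(g+\vartheta^\alpha)^2}=O(g^{1/\alpha-2})\qquad\text{and}\qquad
\int_0^\infty\frac{\vartheta^{2\alpha-2}\,d\vartheta}{(g+\vartheta^\alpha)^2}=O(g^{-1/\alpha}),
\]
respectively. The constants are uniform for $\alpha\in[3/2,2]$. Since $1/2\le1/\alpha\le1/2+1/\Lambda$, we have $g^{1/\alpha-2}\le g^{-3/2}$ and $g^{-1/\alpha}\le(2/\gamma)^{1/2+1/\Lambda}=O(\gamma^{-1/2})$.
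\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:particles}]
The runtime is $\tO(N+t_0mc^2)$. We have $mc^2=\tO(r(\bar\tau+r))=\tO(r\tau(\gamma))$, which gives the stated bound. Put $\theta=\bar\tau/(mc)\le1/(C_0\Lambda^2)$. Both $\theta$ and $\rho/c$ are at most $1/100$.

\emph{One move.} Define the \emph{energy} of a particle $\pi=ve_i$ to be $v^2q_i$. By (\ref{eq:scores}), $\|\hH\pi\|^2$ is at most $\rho$ times the energy, and $\|\hH\pi\|_T^2$ is at most $\bar\tau$ times the energy. Let $\cD$ have mean $y$ and mean energy $\cE$, and let $x=b'+\hH y$. Let the list returned by $\textsc{Move}(b',\cD)$ have average $y'$ and average energy $\cE'$. We claim that
\begin{equation}\label{eq:move}
\E y'=x,\qquad\E\cE'\le\|x\|^2+\frac\rho c\,\cE,\qquad\E\|\hH(y'-x)\|_T^2\le\theta\,(\cE+\E\cE').
\end{equation}
Given $z$, an output particle has mean $z$ and expected energy $\|z\|^2$. The vector $z-x=\hH(\bar y-y)$ has mean zero, and its second moment is at most $\rho\cE/c$. This proves the first two claims.

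For the third, let $\bar z$ be the average of the $c$ outputs of one repetition. The errors $\bar z-z$ and $z-x$ are uncorrelated. We have $\E\|\hH(\bar z-z)\|_T^2\le\bar\tau\,\E\cE'/c$. Since $\hH$ is a contraction that commutes with $T$, we also have $\E\|\hH(z-x)\|_T^2\le\E\|\hH(\bar y-y)\|_T^2\le\bar\tau\cE/c$. Averaging the $m$ independent repetitions gives (\ref{eq:move}).

\emph{The recursion.} Let $y_t'$ be the average of $\cY_t'$, and define $x_t=b+\hH y_t$. The distribution $\cD_t$ has mean $\sum_{u\le t}w_uy_{t-u}$. So the conditional mean of $y_t'$ given the past is $\hat x_t$. The conditional mean of $y_t$ given also $\cY_t'$ is $\hH y_t'$. Hence the $x_t$ satisfy (\ref{eq:iter}) with $\xi_0=0$ and
\[
\xi_t=\hH^2(y_t'-\hat x_t)+\hH(y_t-\hH y_t').
\]
Each of these two terms has mean zero given all earlier calls to $\textsc{Move}$.

\emph{The energies.} All sums below run over $t<t_0$. Let $\mathsf X=\sum\E\|x_t\|^2$. Let $\mathsf E$ and $\mathsf E'$ be the sums of the expected average energies of $\cY_t$ and $\cY_t'$. These quantities are finite, as the algorithm has finitely many outcomes.

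Since $\sum|w_u|\le3$, Young's inequality gives $\sum\E\|\hat x_t\|^2\le9\mathsf X$. The mean energy of $\cD_t$ is the sum over $u$ of $3|w_u|$ times the average energy of $\cY_{t-u}$. So the expected mean energies of the $\cD_t$ sum to at most $9\mathsf E$. Apply (\ref{eq:move}) to both moves, using $T\succeq I$ in the second line:
\begin{align*}
\mathsf E'&\le9\mathsf X+\tfrac9{100}\mathsf E,\\
\mathsf E&\le\textstyle\sum\E\|\hH y_t'\|^2+\tfrac1{100}\mathsf E'\le9\mathsf X+\theta(9\mathsf E+\mathsf E')+\tfrac1{100}\mathsf E'.
\end{align*}
Adding these inequalities gives $\mathsf E+\mathsf E'\le22\mathsf X$. By (\ref{eq:move}) again,
\[
\textstyle\sum\E\|\xi_t\|_T^2\le\theta(9\mathsf E+\mathsf E')+\theta(\mathsf E'+\mathsf E)\le220\,\theta\,\mathsf X .
\]

\emph{The error.} Since $b=\hM x^*$,
\[
x_t-x^*=-\Big(I-\hM\sum_{u\le t}\phi_u(\hH^2)\Big)x^*+\sum_{u\le t}\phi_{t-u}(\hH^2)\,\xi_u .
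\]
The $\xi_u$ are martingale differences, so the cross terms vanish in expectation. Lemma~\ref{lem:parseval} gives $\sum_t\phi_t(\hH^2)^2\preceq O(\Lambda^2)T$, and it also bounds the deterministic part. Hence $\mathsf R=\sum\E\|x_t-x^*\|^2$ satisfies
\[
\mathsf R\le C_1\Lambda^2\left(\gamma^{-1/2}\|x^*\|^2+\theta\,\mathsf X\right)
\]
for an absolute constant $C_1$ that does not depend on $C_0$. Substituting $\mathsf X\le2\mathsf R+2t_0\|x^*\|^2$ gives $\mathsf R\le(C_1/C_0)(3t_0\|x^*\|^2+2\mathsf R)$. For $C_0\ge\max\{100,14C_1\}$ we obtain $\mathsf R\le t_0\|x^*\|^2/4$. The output $\bar x$ is the average of the $x_t$, so the lemma follows by convexity.
\end{proof}

\section{Tuning the sampling distribution}\label{app:tune}
The distribution needed at regularization $\gamma$ can be computed from solves at larger regularizations.

\begin{lemma}\label{lem:tune}
For $\gamma\in[G,1]$, one can find $q,\rho,\bar\tau$ satisfying (\ref{eq:scores}), with high probability, in time $\tO(N+r\tau(\gamma)/\sqrt\gamma)$.
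\end{lemma}
\begin{proof}
It suffices to estimate the diagonals of $H^2$ and $H^2M_\gamma^{-3/2}$ within constant factors. We then let $q$ be the average of the two normalized estimates and the uniform distribution, and (\ref{eq:H}) bounds $\rho$ and $\bar\tau$. (If $H=0$, any $q$ will do.) The first diagonal consists of the squared row norms of $H$. If $\gamma=1$, the second is within a constant factor of the first. So assume $\gamma<1$.

Let $\gamma_j=2^j\gamma$, and let $j_*$ be the least index with $\gamma_{j_*}\ge1$. For $j<j_*$ and $g\in[0,1]$,
\[
\sum_{l=j+1}^{j_*}\frac{\sqrt{\gamma_l}}{(g+\gamma_l)^2}=\Theta\big((g+\gamma_j)^{-3/2}\big).
\]
For the upper bound, sum the geometric series over $\gamma_l\le g$ and over $\gamma_l>g$ separately. For the lower bound, keep only the first term with $\gamma_l\ge g$. Applying this to the eigenvalues $g$ of $M$ gives
\begin{equation}\label{eq:diag}
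\big(H^2M_{\gamma_j}^{-3/2}\big)_{ii}=\Theta\Big(\sum_{l=j+1}^{j_*}\sqrt{\gamma_l}\,\|e_i^\top HM_{\gamma_l}^{-1}\|^2\Big).
\end{equation}

The row norms of $HM_{\gamma_l}^{-1}$ can be estimated from its products with $O(L)$ Gaussian vectors $x$. Inexact solves are enough for this. A $\zeta$-accurate solve changes the $i$-th coordinate by at most $\zeta\|e_i^\top H\|\|x\|/\gamma$, while the $i$-th row norm is at least $\|e_i^\top H\|/3$. So a polynomially small $\zeta$ preserves the constant-factor guarantee.

We process the levels $j=j_*,\dots,1$ in this order. At level $j_*$ the condition number is at most $2$, and we solve by conjugate gradients. At a level $j<j_*$, the row norms from the higher levels and (\ref{eq:diag}) give a distribution satisfying (\ref{eq:scores}) for $\gamma_j$. Repeating Algorithm~\ref{alg:frac} on residuals then provides the $O(L)$ solves needed at this level. Finally, (\ref{eq:diag}) with $j=0$ gives the required estimates. There are $O(\log(2/\gamma))$ levels, and $\tau(\gamma_j)/\sqrt{\gamma_j}\le\tau(\gamma)/\sqrt\gamma$, so the runtime follows from Lemma~\ref{lem:particles}.
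\end{proof}

\end{document}
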